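# THE PRICE OF FOLLOWING AN APPROXIMATE LEADER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who can compute exact best responses can achieve low regret while only playing decisions that are nearly optimal for the history so far. Kakade, Kalai, and Ligett showed that a player with an $\alpha$-approximation algorithm can achieve low $\alpha$-regret. We ask whether this player, too, can keep to decisions that are approximately optimal for the history. The answer is no, and we determine the trade-off exactly. An efficient player can always play within a factor $\lambda>\alpha$ of the leader and have asymptotic ratio $\rho$, for every $\alpha$-approximable minimization problem, precisely when $(\lambda-\alpha)(\rho-\alpha)\ge\alpha(\alpha-1)$. More generally, we find the least frequency with which the player must depart from such decisions, for both costs and rewards. The upper bounds are black-box reductions. The matching lower bounds are unconditional for black-box reductions, and they hold for all polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Thus approximation can force a player to explore even when she has full information.

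**Key words.** online linear optimization, approximation algorithms, follow the leader, mean-based learning

## 1. Introduction

The oldest advice for playing a repeated game is to choose the *leader*, the decision that would have done best so far. Hannan [11] showed that a little noise turns this advice into a no-regret algorithm, and Kalai and Vempala [14] made the method efficient for linear optimization problems that can be solved exactly offline. The resulting player has two virtues. Her total cost is close to that of the best fixed decision. In addition, each decision she makes can be defended when it is made, because it is nearly optimal for the data available.

When the offline problem is NP-hard, one usually has only an $\alpha$-approximation algorithm. Kakade, Kalai, and Ligett [13] showed that the first virtue survives: any such algorithm yields an online player whose average cost is asymptotically at most $\alpha$ times the optimum. In their appendix they also showed that a poor choice of approximate leaders can have large $\alpha$-regret, and they asked for an adaptation of Hannan's method.

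We ask whether the second virtue survives. There are usually many approximate leaders, and with unlimited computation Hannan's method makes a good choice among them. *Can an efficient player make a good choice among approximate leaders?* We place no restriction on how she chooses. She may remember everything, query the approximation algorithm anywhere, or ignore it and examine the problem directly.

*Example* 1 (audited routing). A carrier picks a route each day using a $3/2$-approximation algorithm. Its client rejects any route that costs more than twice the optimum on the traffic recorded to date. Good routes for the recorded traffic are easy to find, so the audit seems to leave room to spare. We show that the best long-run ratio a general method can guarantee under this audit is exactly $3$.

### 1.1. Earlier approaches

Garber [7] and Hazan, Hu, Li, and Li [12] reduced the number of oracle calls needed in [13], and Garber and Massalha [8] extended the method to approachability. These algorithms maintain a possibly infeasible point and play a mixture of oracle answers whose *mean* is at least as good. Their guarantees do not control how the individual decisions perform on the history. Our algorithm borrows from [12] the idea of shrinking an outer approximation with a separation-or-decomposition routine, which goes back to metarounding [5]. We combine it with Zinkevich's lazy projection [18].

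For $\alpha=1$, the requirement we study is essentially the *mean-based* property of Braverman, Mao, Schneider, and Weinberg [4]; see also [6]. Many standard no-regret algorithms have it.

The closest offline results concern bicriteria optimization. There, an approximation algorithm for weighted sums gives a hyperbolic trade-off between two cost functions [16, 10, 2], and no comparable guarantee for two reward functions [2]. That trade-off persists when $\alpha=1$, and the impossibility results of [2] concern solutions of weighted-sum problems. Our trade-off disappears when $\alpha=1$, and our lower bounds apply to arbitrary efficient algorithms. The step from online play to circuits adapts a counting argument of Krajíček, Pudlák, and Takeuti [15].

### 1.2. Informal statement of results

Fix $\alpha>1$ and $\lambda,\rho\ge\alpha$. Call a period a *departure* if the decision played costs more than $\lambda$ times the optimum on the preceding history, beyond a lower-order additive term. Define
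$$\delta^*=\max\left\{0,\;1-\frac{\rho(\lambda-\alpha)}{\alpha(\lambda-1)}\right\}.$$

RESULT 1.1. *Any $\alpha$-approximation algorithm for a linear minimization problem can be converted into an online algorithm with asymptotic ratio $\rho$ that departs on each period with probability at most $\delta^*$. Over $T$ periods the average additive errors are $O(T^{-1/2})$. For a given $\rho$, one algorithm achieves this for all $\lambda$.*

RESULT 1.2. *For every $\delta<\delta^*$, there is a problem with zero-one decisions, nonnegative weights, and a polynomial-time $\alpha$-approximation algorithm, on which no efficient online algorithm has ratio $\rho$ and departure frequency $\delta$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For black-box reductions no assumption is needed.*

Three cases are worth recording.

* **No departures.** This is possible exactly when $(\lambda-\alpha)(\rho-\alpha)\ge\alpha(\alpha-1)$. The best common value of $\lambda$ and $\rho$ is $\alpha+\sqrt{\alpha(\alpha-1)}$.
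* **No $\alpha$-regret.** If $\rho=\alpha$, then $\delta^*=(\alpha-1)/(\lambda-1)$. However large $\lambda$ is, the player must spend a constant fraction of her time on decisions that look $\lambda$ times worse than the leader.
* **No loss on the history.** If $\lambda=\alpha$, then $\delta^*=1$ for every $\rho$. Any constant ratio can require departing almost always.

The last case rules out a general repair of Hannan's method by a better choice of small perturbations, even adaptive ones. An $\alpha$-approximate solution for a slightly perturbed history is not a departure.

For rewards, no finite $\lambda$ and $\rho$ allow the player to avoid departures.

RESULT 1.3. *For linear maximization problems, the least departure frequency is $\lambda(\alpha-1)/(\rho(\lambda-1))$.*

## 2. Formal definitions

We use the full-information model of [13].

DEFINITION 2.1. *A* linear optimization problem *consists of a decision set $\mathcal S$, a map $\Phi:\mathcal S\to\mathbb R^n$ with compact image, and a compact convex set $\mathcal W\subseteq\mathbb R^n$. The cost $c(s,w)=\Phi(s)\cdot w$ lies in $[0,1]$ for $w\in\mathcal W$.*

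Let $\mathcal W_+$ be the cone generated by $\mathcal W$, which we assume is closed. For $u\in\mathcal W_+$, put $\mathrm{OPT}(u)=\min_s c(s,u)$. An *$\alpha$-approximation algorithm* $A$ satisfies $c(A(u),u)\le\alpha\,\mathrm{OPT}(u)$ for all $u\in\mathcal W_+$. Let $K$ be the convex hull of $\Phi(\mathcal S)$, and take $R,W>0$ with $\|\Phi(s)\|\le R$ and $\|w\|\le W$ on $\mathcal S$ and $\mathcal W$.

As in [13], we assume an exact projection oracle $\Pi$ for $\mathcal W_+$. We also treat as exact the projection onto a ball intersected with given half-spaces, which is an explicit convex program.

The sequence $w_1,\dots,w_T\in\mathcal W$ is fixed in advance. On period $t$ the player chooses $s_t\in\mathcal S$ and then sees $w_t$. We write $L_t=w_1+\dots+w_t$.

DEFINITION 2.2. *Period $t$ is a* $(\lambda,\epsilon)$-departure *if*
$$c(s_t,L_{t-1})>\lambda\,\mathrm{OPT}(L_{t-1})+\epsilon T.$$
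*An online algorithm is a* $(\lambda,\rho,\delta)$-follower with error $\epsilon$ *if, on every sequence, the expected number of such departures is at most $(\delta+\epsilon)T$ and*
$$\mathrm E\sum_{t=1}^T c(s_t,w_t)\le\rho\,\mathrm{OPT}(L_T)+\epsilon T.$$

An *explicit problem* is a family of linear optimization problems indexed by strings $I$, in which decisions have polynomial length, and both $\Phi$ and membership in $\mathcal S$ are computable in polynomial time.

DEFINITION 2.3. *A follower for an explicit problem is* efficient *if it is given $I$, runs in time polynomial in $|I|$, $T$, and the length of the weights, and has error $\mathrm{poly}(|I|)T^{-a}$ for some constant $a>0$. A* black-box *follower sees $\mathcal S$ only through $A$, makes $\mathrm{poly}(n,T)$ calls, and has error $\mathrm{poly}(n)T^{-a}$. Its other computation is unrestricted.*

## 3. The algorithm

The algorithm works in two stages. On each period it first builds a list of decisions whose mean has low $\alpha$-regret and is also $\alpha$-approximate for the history. It then discards the part of the list that has done worst on the history.

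Set
$$\eta=\frac{\alpha R}{W\sqrt T},\qquad \zeta=\frac{\alpha R}{\sqrt T},\qquad N=4T,\qquad \Delta=3\alpha RW\sqrt T.$$
The routine MIX-OR-CUT, given in section 3.1, returns either a half-space or a list of $N$ decisions.

ALGORITHM 3.1. *Initially, $P$ is the ball of radius $\alpha R$ about the origin. On period $t$:*

1. *Let $x$ minimize $x\cdot L_{t-1}+\|x\|^2/(2\eta)$ over $P$.*
2. *Run* MIX-OR-CUT$(x)$. *If it returns a half-space, intersect $P$ with it and go back to step 1.*
3. *Sort the returned list by increasing cost against $L_{t-1}$. Draw $U$ uniformly from $(0,\alpha/\rho]$, and play entry $\lceil UN\rceil$.*

THEOREM 3.2. *Let $\rho\ge\alpha>1$. Algorithm 3.1 makes at most $24T^{5/2}$ calls to $A$ and satisfies*
$$\mathrm E\sum_{t=1}^Tc(s_t,w_t)\le\rho\,\mathrm{OPT}(L_T)+\frac\rho\alpha\Delta.$$
*For every $t$ and every $\lambda\ge\alpha$,*
$$\Pr\left[c(s_t,L_{t-1})>\lambda\,\mathrm{OPT}(L_{t-1})+\frac{\lambda-1}{\alpha-1}\Delta\right]\le\delta^*.$$

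This gives Result 1.1. We prove it in section 3.3.

### 3.1. Mixing or cutting

The following routine is a version of Blackwell's procedure [3].

> MIX-OR-CUT$(x)$
>
> Let $z_0=0$. For $k=1,\dots,N$:
> 1. Let $u=\Pi(z_{k-1})$ and $s^k=A(u)$.
> 2. If $(\Phi(s^k)-x)\cdot u>\zeta\|u\|$, return $\{y: y\cdot u\ge\Phi(s^k)\cdot u\}$.
> 3. Let $z_k=z_{k-1}+\Phi(s^k)-x$.
>
> Return $s^1,\dots,s^N$.

LEMMA 3.3. *Let $\|x\|\le\alpha R$. A returned half-space contains $\alpha K$ and is at distance more than $\zeta$ from $x$. For a returned list, the mean $\bar x=\frac1N\sum_k\Phi(s^k)$ satisfies $(\bar x-x)\cdot w\le2\zeta\|w\|$ for all $w\in\mathcal W_+$.*

*Proof.* For $y\in\alpha K$ we have $y\cdot u\ge\alpha\,\mathrm{OPT}(u)\ge\Phi(s^k)\cdot u$. The test in line 2 gives the distance.

Suppose a list is returned. Write $u_k=\Pi(z_k)$ and $d_k=\Phi(s^k)-x$, so that $\|d_k\|\le2\alpha R$. For any $z$, the vector $z-\Pi(z)$ is the point of the polar cone of $\mathcal W_+$ nearest to $z$. Therefore
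$$\|u_k\|\le\|z_k-(z_{k-1}-u_{k-1})\|=\|u_{k-1}+d_k\|.$$
Since $d_k\cdot u_{k-1}\le\zeta\|u_{k-1}\|$, it follows that
$$\|u_k\|^2\le(\|u_{k-1}\|+\zeta)^2+(2\alpha R)^2.$$
By induction, $\|u_k\|\le\zeta k+2\alpha R\sqrt k$, and so $\|u_N\|\le2\zeta N$. For $w\in\mathcal W_+$, we conclude that $N(\bar x-x)\cdot w=z_N\cdot w\le u_N\cdot w\le2\zeta N\|w\|$. ∎

### 3.2. Following the leader on average

Let $x_t$ be the final point computed on period $t$, and let $\bar x_t$ be the mean of that period's list.

LEMMA 3.4. *The algorithm makes at most $5T^{3/2}$ cuts. Moreover,*

(a) $\bar x_t\cdot L_{t-1}\le\alpha\,\mathrm{OPT}(L_{t-1})+\Delta$ *for every $t$;*

(b) $\sum_t\bar x_t\cdot w_t\le\alpha\,\mathrm{OPT}(L_T)+\Delta$.

*Proof.* Consider the potential $G=\min_{y\in P}\big(y\cdot L+\|y\|^2/(2\eta)\big)$, where $P$ and $L$ are the current set and history. It starts at $0$. Since $P$ always contains $\alpha K$,
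$$G\le\alpha\,\mathrm{OPT}(L)+\frac{\alpha^2R^2}{2\eta}=\alpha\,\mathrm{OPT}(L)+\frac\Delta6.\tag{3.1}$$
If $x$ is the current minimizer, strong convexity gives
$$y\cdot L+\frac{\|y\|^2}{2\eta}\ge G+\frac{\|y-x\|^2}{2\eta}\qquad\text{for all }y\in P.\tag{3.2}$$

By (3.2), each cut raises $G$ by at least $\zeta^2/(2\eta)=\alpha RW/(2\sqrt T)$. Adding a weight vector lowers $G$ by at most $\alpha RW$, and (3.1) keeps $G$ at most $\frac32\alpha RWT$. Hence there are at most $5T^{3/2}$ cuts.

By (3.1), $x_t\cdot L_{t-1}\le\alpha\,\mathrm{OPT}(L_{t-1})+\Delta/6$. By Lemma 3.3, replacing $x_t$ with $\bar x_t$ adds at most $2\zeta WT=2\Delta/3$. This proves (a).

By (3.2), adding $w_t$ to the history changes $G$ by at least
$$x_t\cdot w_t+\min_v\left(v\cdot w_t+\frac{\|v\|^2}{2\eta}\right)\ge x_t\cdot w_t-\frac{\eta W^2}2.$$
Summing and using (3.1) gives $\sum_tx_t\cdot w_t\le\alpha\,\mathrm{OPT}(L_T)+\Delta/3$. Replacing each $x_t$ with $\bar x_t$ again adds at most $2\Delta/3$. ∎

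### 3.3. Analysis

Lemma 3.4 shows that there is no trade-off if only the player's *mixed* strategy has to be an approximate leader. When $\alpha=1$, this forces most entries of the list to be near-leaders, since no entry can beat the optimum. When $\alpha>1$, very good entries can make up for very bad ones.

*Proof of Theorem 3.2.* MIX-OR-CUT is run at most $T+5T^{3/2}$ times, with at most $4T$ calls each.

Each entry of the list is played with probability at most $\rho/(\alpha N)$. Costs are nonnegative, so $\mathrm E\,c(s_t,w_t)\le(\rho/\alpha)\,\bar x_t\cdot w_t$. Lemma 3.4(b) gives the cost bound.

The departure bound is trivial for $\lambda=\alpha$. Otherwise let $\pi=(\lambda-\alpha)/(\lambda-1)$, so that $\pi+(1-\pi)\lambda=\alpha$. Let $\psi(v)$ be the cost against $L_{t-1}$ of entry $\lceil vN\rceil$. This function is nondecreasing and is at least $\mathrm{OPT}(L_{t-1})$. By Lemma 3.4(a),
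$$\pi\,\mathrm{OPT}(L_{t-1})+(1-\pi)\psi(\pi)\le\int_0^1\psi\le\alpha\,\mathrm{OPT}(L_{t-1})+\Delta.$$
Thus $\psi(\pi)\le\lambda\,\mathrm{OPT}(L_{t-1})+\Delta/(1-\pi)$. The event in the theorem therefore requires $U>\pi$, which has probability $\max\{0,1-\pi\rho/\alpha\}=\delta^*$. ∎

## 4. Difficulty of following the leader

The analysis above looks wasteful. It assumes that the discarded decisions are exactly the ones about to cost nothing, and that this happens again and again without the player learning to avoid it. We now show that an adversary can arrange this.

THEOREM 4.1. *Fix $\alpha>1$, $\lambda,\rho\ge\alpha$, and $0\le\delta<\delta^*$. There is an explicit problem with $\Phi(\mathcal S)\subseteq\{0,1\}^n$ and $\mathcal W_+=\mathbb R^n_+$, and a deterministic polynomial-time $\alpha$-approximation algorithm $A$ for it, such that*

(a) *there is no black-box $(\lambda,\rho,\delta)$-follower using $A$;*

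(b) *there is no efficient $(\lambda,\rho,\delta)$-follower unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

In sections 4.1 and 4.2 we prove the theorem with a few coordinates of $\Phi$ allowed to take other constant values. Section 4.3 removes them. We let $\mathcal W$ be a cube and, for convenience, allow weights and costs to be polynomially large. Rescaling them to $[0,1]$ changes the error by a polynomial factor only.

Since $\delta<\delta^*$, continuity lets us choose rationals satisfying
$$\lambda<\ell'<\ell,\qquad1<r'<r\le\frac{\alpha(\ell-1)}{\ell-\alpha},\qquad\gamma:=1-\delta-\frac\rho{r'}>0.$$
Put $i_0=\lceil(\ell'+1)/(\ell'-\lambda)\rceil$ and $m=\lceil2(i_0+2)/\gamma\rceil$. All of these are constants.

### 4.1. Locks and tolls

An instance consists of Boolean circuits $C_1,\dots,C_{m+1}$, each with $d$ inputs. A *chain* of length $j$ is a tuple $(\sigma_1,\dots,\sigma_j)$ with $C_h(\sigma_h)=1$ for all $h\le j$. Its $h$th *key* is the concatenation $\kappa_h=\sigma_1\cdots\sigma_h$.

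For each $h\in[m+1]$ there is one *toll* coordinate and one *lock*. Lock $h$ has coordinates $(h,k,b)$ for $k\in[hd]$ and $b\in\{0,1\}$. A decision *opens* the lock with a key $\kappa$ by using the coordinates $(h,k,\kappa[k])$ for all $k$. It *bypasses* the lock by choosing one $k$ and using both $(h,k,0)$ and $(h,k,1)$. The vector $\Phi$ is $1$ on the lock coordinates used and $0$ on the others.

A decision of *level* $j\in\{0,\dots,m+1\}$ contains a chain of length $j$. It opens locks $1,\dots,j$ with the keys of this chain and bypasses the rest. On the toll coordinates, it takes one of the two vectors
$$a_j=(\underbrace{1,\dots,1}_{j-1},r,0,\dots,0),\qquad b_j=(\underbrace{\ell,\dots,\ell}_{j-1},0,0,\dots,0),$$
where $a_0=b_0=0$. We call the decision *conservative* in the first case and *bold* in the second.

With $\pi=(\ell-\alpha)/(\ell-1)$, our choice of $r$ gives the coordinatewise inequality
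$$\pi a_i+(1-\pi)b_i\le\alpha\,(\underbrace{1,\dots,1}_{i},0,\dots,0).\tag{4.1}$$

Chains are hard to find. The next lemma rests on the fact that whenever a key is useful, the weights give it away.

LEMMA 4.2. *This problem has a polynomial-time $\alpha$-approximation algorithm on $\mathbb R^n_+$ that uses the circuits only by evaluating them.*

*Proof.* Given $w$, let $\hat\kappa_h$ be the string that selects the cheaper coordinate of each pair in lock $h$, breaking ties toward $0$. Suppose a key differs from $\hat\kappa_h$ in two positions. In each of them it pays at least half the weight of the pair, so opening with it costs at least the average of two bypasses. Hence a key that is strictly cheaper than every bypass lies within Hamming distance one of $\hat\kappa_h$.

Call a chain a *candidate* if it is empty, or if it has length $h$ and its last key is within distance one of $\hat\kappa_h$. The algorithm enumerates the candidates and returns the cheapest decision whose chain is a candidate.

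Let $s^*$ be optimal, of level $j$. Let $i$ be the length of the longest prefix of its chain that is a candidate. If $i=j$, the algorithm's answer is optimal.

Otherwise, consider the two level-$i$ decisions that use this prefix and the cheapest bypasses. On locks $1,\dots,i$ they pay the same as $s^*$. On the remaining locks they pay no more, by the maximality of $i$. The toll vector of $s^*$ is at least $1$ in its first $i$ positions. By (4.1), one of the two decisions pays at most $\alpha$ times the tolls of $s^*$. ∎

### 4.2. Analysis

Fix a chain of length $m+1$, and let $T=mH$. The adversary plays $m$ phases of $H$ periods each. In phase $i$ it puts weight $1$ on toll $i$, weight $r$ on each coordinate $(i,k,1-\kappa_i[k])$, and weight $0$ elsewhere. This sequence has the following properties.

* **(P1)** The conservative decision with the full chain costs $1$ on every period.
* **(P2)** On each period of phase $i$, decisions of level below $i$ and conservative decisions of level $i$ cost at least $r'$.
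* **(P3)** Bold decisions of level $i$ cost at least $\ell'$ on every period before phase $i$.
* **(P4)** The first $i$ phases can be computed from $\sigma_1,\dots,\sigma_i$.

Say that the player *gets ahead in phase $i$* if during that phase she plays a decision of level above $i$. Such a decision contains a satisfying assignment for $C_{i+1}$.

LEMMA 4.3. *A $(\lambda,\rho,\delta)$-follower with error $\epsilon\le1/m$ gets ahead in some phase with probability at least $\gamma/2$.*

*Proof.* Let $t$ belong to a phase $i>i_0$. By (P1), $\mathrm{OPT}(L_{t-1})\le iH$. By (P3), a bold decision of level $i$ has cost against $L_{t-1}$ at least
$$\ell'(i-1)H>(\lambda i+1)H\ge\lambda\,\mathrm{OPT}(L_{t-1})+\epsilon T.$$
Playing it is therefore a departure.

If the player never gets ahead, then by (P2) every period after phase $i_0$ either is a departure or costs at least $r'$. Let $X$ be the number of departures, and let $Y$ indicate that she gets ahead. Her total cost is at least $r'(T-i_0H-X-TY)$. Taking expectations and using $\mathrm{OPT}(L_T)\le T$, we get
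$$\rho+\frac1m\ge r'\left(1-\frac{i_0}m-\delta-\frac1m-\mathrm EY\right).$$
Thus $\mathrm EY\ge\gamma-(i_0+2)/m\ge\gamma/2$. ∎

*Proof of Theorem 4.1(a).* Let each $C_h$ accept a single string $\sigma_h$, chosen independently and uniformly. Suppose the follower makes $Q$ calls. Each call can be simulated with $\mathrm{poly}(d)$ circuit evaluations. We also evaluate the circuits on the chain of each decision played, for a total of at most $Q'=(Q+T)\,\mathrm{poly}(d)$ evaluations.

Run the first $i$ phases, for at most $Q'$ evaluations, with $C_{i+1}$ replaced by the constant $0$. By (P4), this run is independent of $\sigma_{i+1}$. It agrees with the true run until $C_{i+1}$ is first evaluated at $\sigma_{i+1}$. So the player gets ahead in phase $i$ with probability at most $Q'2^{-d}$.

Once $\epsilon\le1/m$, Lemma 4.3 therefore forces $Q'\ge\gamma2^d/(2m)$. But a black-box follower reaches this error with $T$ and $Q$ polynomial in $d$. ∎

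*Proof of Theorem 4.1(b).* Suppose there is an efficient follower. Let $\mathcal X_0$ be the set of satisfiable circuits of description length at most $d$, regarded as having $d$ inputs. Fix one satisfying assignment for each. Choose a multiple $T=\mathrm{poly}(d)$ of $m$ for which the error is at most $1/m$ on all instances in $\mathcal X_0^{m+1}$.

Call such an instance *$i$-weak* if, against the sequence built from the fixed assignments, the follower gets ahead in phase $i$ with probability at least $\gamma/(2m)$. By Lemma 4.3, every instance is $i$-weak for some $i\in[m]$.

Let $\mathcal X\subseteq\mathcal X_0$ be nonempty. For some $i$, at least a $1/m$ fraction of $\mathcal X^{m+1}$ is $i$-weak. By averaging, we can fix all entries except entry $i+1$ so that at least a $1/m$ fraction of the circuits in $\mathcal X$ complete them to an $i$-weak instance. Record $i$, the fixed circuits, and their assignments as a *hint*, and remove these completing circuits from $\mathcal X$. We start with $\mathcal X=\mathcal X_0$ and repeat. Since $|\mathcal X_0|<2^{d+1}$, nothing is left after $m(d+1)$ hints.

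The hints form an advice string of polynomial length. Given a circuit $C$ of description length at most $d$, insert it into each hint in turn and simulate the first $i$ phases. By (P4), this needs no assignment for $C$. Accept if the follower ever exhibits a satisfying assignment for $C$.

An unsatisfiable circuit is never accepted, and a satisfiable one is accepted with probability at least $\gamma/(2m)$. Amplifying and fixing the random bits [1] gives polynomial-size circuits for satisfiability. ∎

### 4.3. Zero-one decisions

It remains to replace the tolls with zero-one coordinates while preserving Lemma 4.2 and (P1)–(P4). A toll of $x$ will be paid by selecting a number of coordinates proportional to $x$. The difficulty is that a small selection might use only unusually cheap coordinates. We arrange that, if this happens, the weights again give away the chain. We use the following list-decoding theorem.

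THEOREM 4.4 (Sudan [17]; Guruswami and Sudan [9]). *Given at most $M$ distinct points of $\mathbb F_q^2$, one can list, in time $\mathrm{poly}(M,d,q)$, all polynomials of degree less than $d$ whose graphs contain more than $2\sqrt{dM}$ of the points.*

Choose a positive integer $Z$ such that $Z\ell$ and $Zr$ are integers, and put $\tau=Z\max\{\ell,r\}$. Choose an integer $B$ with
$$\frac B{B+m+1}\ge\max\left\{\frac{\ell'}\ell,\frac{r'}r\right\}.\tag{4.2}$$
Let $e=4\tau(B+m+1)d$, $D_j=(B+j)e$, and $D=D_{m+1}$. Then $e=2\sqrt{d\tau D}$. Take a prime $q$ with $D<q\le2D$. For $\sigma\in\{0,1\}^d$, let $f_\sigma$ be the polynomial over $\mathbb F_q$ with coefficient vector $\sigma$.

Replace toll $h$ with a *block* of $D$ rows. Row $k\in[D]$ has one coordinate for each $(y_1,\dots,y_{m+1},z)\in\mathbb F_q^{m+1}\times[\tau]$. A chain of length $j$ *admits* this coordinate if $y_g=f_{\sigma_g}(k)$ for all $g\le j$. Every chain admits at least $\tau$ coordinates in each row, and the dimension is still polynomial in $d$.

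A level-$j$ decision whose $h$th toll was $x$ now selects $D_j$ rows of block $h$, and $Zx$ admitted coordinates in each of these rows. For a given chain, the cheapest selection is found by sorting.

LEMMA 4.5. *Lemma 4.2 holds for the modified problem.*

*Proof.* Given $w$ and a chain of length $i\le m$, *mark* the $\tau$ cheapest admitted coordinates in each row. Let $\mu_{h,k}$ be the largest marked weight in row $k$ of block $h$. Call a string $\sigma$ *exposed* if, in some block, more than $e$ rows $k$ contain a marked coordinate with $y_{i+1}=f_\sigma(k)$.

The marked coordinates of a block give at most $\tau D$ points $(k,y_{i+1})$. So Theorem 4.4 lists the exposed strings in polynomial time. Enlarge the set of candidates by repeatedly adding every chain that extends a candidate by one of its exposed strings. Since $m$ is constant, this takes polynomial time. Return the cheapest decision whose chain is a candidate.

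Define $s^*$, $j$, and $i$ as before, and suppose $i<j$. The comparison on the locks is unchanged. By the maximality of $i$, the string $\sigma_{i+1}$ of $s^*$ is not exposed for the prefix of length $i$.

Fix a block $h\le i$. The decision $s^*$ selects $D_j\ge D_i+e$ rows in it. Hence there are $D_i$ selected rows in which its chain admits no marked coordinate. Let $M_h$ be the sum of $Z\mu_{h,k}$ over these rows. In each of them, $s^*$ selects at least $Z$ unmarked coordinates admitted by the prefix, so it pays at least $M_h$ in the block.

A level-$i$ decision with toll $x$ can use marked coordinates in the same rows and pay at most $xM_h$. It pays nothing in blocks after $i$. Applying (4.1) with the weights $M_h$ completes the proof. ∎

In phase $i$, the adversary now puts weight $1/(ZD)$ on every coordinate of block $i$, in place of the unit weight on toll $i$. A toll of $x$ at level $j$ then costs $xD_j/D$. This equals $x$ when $j=m+1$, which gives (P1). Inequality (4.2) gives (P2) and (P3), and (P4) is unchanged. Section 4.2 used nothing else about the sequence, so Theorem 4.1 is proved. ∎

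## 5. Rewards

Now let $c(s,w)$ be a reward, let $\mathrm{OPT}$ be a maximum, and suppose $c(A(u),u)\ge\mathrm{OPT}(u)/\alpha$. A departure is a period on which $c(s_t,L_{t-1})<\mathrm{OPT}(L_{t-1})/\lambda-\epsilon T$. A follower must have expected reward at least $\mathrm{OPT}(L_T)/\rho-\epsilon T$. Discarding part of the list is no longer safe, since that part may earn all of the next reward.

THEOREM 5.1. *Fix $\alpha>1$ and $\lambda,\rho\ge\alpha$, and let $\delta^+=\lambda(\alpha-1)/(\rho(\lambda-1))$. Every $\alpha$-approximation algorithm yields a $(\lambda,\rho,\delta^+)$-follower with error $O(RW/\sqrt T)$ that makes $O(T^{5/2})$ calls. For $0\le\delta<\delta^+$, statements (a) and (b) of Theorem 4.1 hold for some explicit maximization problem with nonnegative rational $\Phi$ and a polynomial-time $\alpha$-approximation algorithm on $\mathbb R^n_+$.*

*Proof.* **The algorithm.** Lemmas 3.3 and 3.4 did not use nonnegativity. Apply them with $-\Phi$ in place of $\Phi$ and $-K/\alpha$ in place of $\alpha K$. We obtain lists whose means satisfy
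$$\bar x_t\cdot L_{t-1}\ge\frac{\mathrm{OPT}(L_{t-1})}\alpha-\Delta,\qquad\sum_t\bar x_t\cdot w_t\ge\frac{\mathrm{OPT}(L_T)}\alpha-\Delta.$$
With probability $\alpha/\rho$ play a uniformly random entry, and otherwise play $A(L_{t-1})$. The expected reward is at least $\mathrm{OPT}(L_T)/\rho-\Delta$.

Put $\varphi=(1-1/\alpha)/(1-1/\lambda)$. No entry earns more than $\mathrm{OPT}(L_{t-1})$ on the history. By the first inequality, at most a $\varphi$ fraction of the entries earn less than $\mathrm{OPT}(L_{t-1})/\lambda-\Delta/\varphi$. Playing $A(L_{t-1})$ is never a departure, so the departure probability is at most $\varphi\alpha/\rho=\delta^+$.

**The hard problem.** Choose rationals $\ell>\lambda$ and $r\ge(\ell-1)/(\ell(\alpha-1))$ with $\gamma:=1/\rho-r\delta>0$. Let $\beta=\max\{1,r\}$. Let $\theta\le1/2$ be the reciprocal of an integer, with $2\theta\beta\le\gamma/4$. The constant $m$ is chosen below, and $q=O(d)$ is a prime at least $4(m+1)d/\theta^3$.

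Instances, chains, and keys are as before. For each $h\in[m+1]$ there is a block of coordinates indexed by $\mathbb F_q^2$. *Opening* a block with a key $\kappa$ collects the weight on the graph of the polynomial with coefficient vector $\kappa$. *Bypassing* it collects the weight of $\lfloor\theta q\rfloor$ chosen coordinates, plus $\theta$ times the weight of the whole block.

A level-$j$ decision opens the first $j$ blocks with the keys of its chain and bypasses the others. The amounts collected are multiplied by the entries of one of the vectors
$$a_j=(\underbrace{1,\dots,1}_{j-1},0,\beta,\dots,\beta),\qquad b_j=(\underbrace{1/\ell,\dots,1/\ell}_{j-1},r,\beta,\dots,\beta),$$
where $a_0=b_0=(\beta,\dots,\beta)$.

**The approximation algorithm.** Call the $q/\theta$ largest weights in a block *heavy*, breaking ties arbitrarily. Any $q$ of the other weights sum to at most $\theta$ times the weight of the block. So a key that strictly beats every bypass has more than $\theta q$ heavy points on its graph. By the choice of $q$, Theorem 4.4 lists all keys with this many heavy points. Take their chains and the empty chain as candidates, and return the best decision whose chain is a candidate.

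Suppose the longest candidate prefix of an optimal decision has length $i$ and is a proper prefix. In each block after $i$, the optimal decision earns at most $\beta$ times the best bypass, and both level-$i$ decisions can earn that much. In the first $i$ blocks its multipliers are at most $1$. With $\pi=(1/\alpha-1/\ell)/(1-1/\ell)$, the multipliers of $\pi a_i+(1-\pi)b_i$ in those blocks are at least $1/\alpha$. Hence the algorithm is an $\alpha$-approximation.

**The adversary.** In phase $i$, put weight $1/q$ on each point of the graph of the true key in block $i$, and $0$ elsewhere. The conservative decision with the full chain earns $1$ per period, and no decision earns more than $\beta$. During phase $i$, a decision of lower level earns at most $2\theta\beta$ per period. At level $i$, a conservative decision earns $0$ and a bold one earns at most $r$.

During phase $i$, a bold decision of level $i$ has earned at most $((i-1)/\ell+r)H$ on the history, while the optimum has earned at least $(i-1)H$. Since $\ell>\lambda$, there is a constant $i_0$, independent of $m$, such that playing it is a departure whenever $i>i_0$ and $\epsilon\le1/m$.

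With $X$ and $Y$ as in Lemma 4.3, the total reward is therefore at most $2\theta\beta T+\beta i_0H+rX+\beta TY$. Taking expectations gives
$$\frac1\rho-\frac1m\le\frac\gamma4+\frac{\beta i_0}m+r\left(\delta+\frac1m\right)+\beta\,\mathrm EY.$$
For $m\ge4(1+r+\beta i_0)/\gamma$, this yields $\mathrm EY\ge\gamma/(2\beta)$. So the player gets ahead with constant probability, and (P4) holds. The proofs of Theorem 4.1(a) and (b) now apply with $\gamma/\beta$ in place of $\gamma$. ∎

## 6. Conclusions and open problems

With exact best responses, following the leader closely is compatible with having no regret. With approximate best responses the two goals conflict, and Theorems 3.2, 4.1, and 5.1 give the exact worst-case trade-off. The conflict is computational: on our hard problems, Hannan's algorithm with an exact optimizer has $\lambda=\rho=1$ and never departs.

Our hard problems are built for the purpose, and particular problems may allow a better trade-off. We do not know, for example, whether an efficient player for online metric TSP can have ratio $3/2$ while only playing tours within $3/2$ of the leader. We have also made no attempt to minimize the number of oracle calls.

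## REFERENCES

[1] L. Adleman, *Two theorems on random polynomial time*, in Proceedings of FOCS, 1978.

[2] C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten, *The power of the weighted sum scalarization for approximating multiobjective optimization problems*, arXiv:1908.01181, 2019.

[3] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), pp. 1–8.

[4] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, *Selling to a no-regret buyer*, in Proceedings of EC, 2018.

[5] R. Carr and S. Vempala, *Randomized metarounding*, Random Structures Algorithms, 20 (2002), pp. 343–352.

[6] J. Durmann and A. Kleber, *Mean-based algorithms: A lower bound and regret*, arXiv:2606.04931, 2026.

[7] D. Garber, *Efficient online linear optimization with approximation algorithms*, in Proceedings of NIPS, 2017.

[8] D. Garber and M. Massalha, *Blackwell's approachability with approximation algorithms*, arXiv:2502.03919, 2025.

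[9] V. Guruswami and M. Sudan, *Improved decoding of Reed–Solomon and algebraic-geometry codes*, IEEE Trans. Inform. Theory, 45 (1999), pp. 1757–1767.

[10] P. Halffmann, S. Ruzika, C. Thielen, and D. Willems, *A general approximation method for bicriteria minimization problems*, arXiv:1701.02989, 2017.

[11] J. Hannan, *Approximation to Bayes risk in repeated play*, in Contributions to the Theory of Games, Vol. 3, Princeton University Press, 1957, pp. 97–139.

[12] E. Hazan, W. Hu, Y. Li, and Z. Li, *Online improper learning with an approximation oracle*, in Proceedings of NeurIPS, 2018.

[13] S. M. Kakade, A. T. Kalai, and K. Ligett, *Playing games with approximation algorithms*, SIAM J. Comput., 39 (2009), pp. 1088–1106.

[14] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. System Sci., 71 (2005), pp. 291–307.

[15] J. Krajíček, P. Pudlák, and G. Takeuti, *Bounded arithmetic and the polynomial hierarchy*, Ann. Pure Appl. Logic, 52 (1991), pp. 143–153.

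[16] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III, *Bicriteria network design problems*, J. Algorithms, 28 (1998), pp. 142–171.

[17] M. Sudan, *Decoding of Reed Solomon codes beyond the error-correction bound*, J. Complexity, 13 (1997), pp. 180–193.

[18] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, in Proceedings of ICML, 2003.
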